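# A PATHWISE PROOF OF STABILITY FOR LINEAR MULTISTAGE STOCHASTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the stability theorem of Heitsch, Römisch, and Strugarek for linear multistage stochastic programs. Under a moment condition, and under relatively complete recourse and uniform level-boundedness near the input process, the theorem bounds the change of the optimal value by a multiple of the sum of an $L_r$-distance and a filtration distance. The bound is obtained from one pathwise inequality, which serves all types of random data. Neither measurable selection theorems nor recursive estimates of conditional expectations are needed. For random technology matrices, a truncation argument settles a question of essential boundedness that the original proof does not address.

**Key words.** multistage stochastic programming, stability, filtration distance, metric projection, error bound

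**AMS subject classification.** 90C15

## 1. Introduction.

Let $\xi=(\xi_1,\dots,\xi_T)$, $T\ge 2$, be an $\mathbb R^d$-valued process on a probability space $(\Omega,\mathcal F,\mathbb P)$, with $\xi_1$ deterministic. A decision $x_t$ has to be taken at each stage $t$, knowing only $\xi_1,\dots,\xi_t$. With $\mathcal F_t^\xi$ denoting the $\sigma$-field of these observations, the *linear multistage stochastic program* with input $\xi$ reads

$$
\min\left\{\mathbb E\Big[\sum_{t=1}^T\langle b_t(\xi_t),x_t\rangle\Big]\ \middle|\ 
\begin{array}{l}
x_t\in X_t,\ x_t\text{ is }\mathcal F_t^\xi\text{-measurable},\ t=1,\dots,T,\\
A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t),\ t=2,\dots,T
\end{array}\right\}.\tag{1.1}
$$

Each $X_t\subseteq\mathbb R^{m_t}$ is a nonempty convex polyhedron, and each $A_{t,0}$ is a fixed matrix. The costs $b_t(\cdot)$, the right-hand sides $h_t(\cdot)$, and the technology matrices $A_{t,1}(\cdot)$ are affine functions.

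For two stages, the change of the optimal value under a perturbation of $\xi$ can be controlled by probability metrics [10]. An early quantitative analysis for more stages is [3]. Heitsch, Römisch, and Strugarek [5, Theorem 2.1] allowed the filtration to change with the input. Assuming relatively complete recourse and level-boundedness near $\xi$, they bounded the change of the optimal value in terms of an $L_r$-distance and a filtration distance. Their analysis was extended to polyhedral risk measures in [2] and to solution sets in [4]. Estimates of other kinds rest on continuity of conditional distributions [8, 7], on the nested distance [9], or on transport distances for models with uniformly bounded feasible sets [12].

The proof in [5] takes a nearly optimal decision for one input and conditions it on the filtration of the other. It then restores feasibility by projecting stage by stage, and it measures the error from the *conditional expectations*. Consecutive errors thus refer to different $\sigma$-fields. Relating them requires repeated splitting and Jensen's inequality, and leads to weighted sums of conditional expectations [5, (2.8)]. These sums are then processed in four separate chains of estimates, one for each type of random data.

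The present paper keeps two ideas of [5]: the stagewise projection and the use of a polyhedral error bound. The error, however, is measured from the *given decision*, scenario by scenario. Since projections are nonexpansive, the change of filtration then enters only as an additive term in a scalar recursion. The recursion is solved in one line, and Hölder's inequality finishes the estimate for all types of data at once. Measurability follows from the continuity of the projection.

The closest argument known to us besides [5] is that of Dentcheva and Ruszczyński [1, Theorems 4.2 and 4.4]. They also repair a possibly anticipative policy stage by stage, and they bound the correction by the residuals of the constraints. Their result concerns a fixed input in $L_p$, $p<\infty$, with uniformly Lipschitz dynamics and a complete recourse condition, and it uses measurable selections. Stagewise projections of policies also occur in [12].

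Section 2 contains the theorem (Theorem 2.1) and its proof. The last step of the proof has no counterpart in [5]. It is needed only for random technology matrices and unbounded inputs, where the projected decisions are not evidently in $L_\infty$. Example 2.4 shows that this point requires an argument.

## 2. Stability of optimal values.

We write $|\cdot|$ for Euclidean norms and the associated operator norms, and $\|\cdot\|_p$ for the norm of $L_p=L_p(\Omega,\mathcal F,\mathbb P)$. The norms in [5] are equivalent to these, so only constants are affected. Relations between random vectors are meant almost surely. As in [5], inputs lie in $L_r$ and decisions in $L_{r'}$, where

- (i) $r\ge1$ and $r'=r/(r-1)\in(1,\infty]$ if only the costs are random;
- (ii) $r'=r\ge 1$ if only the right-hand sides are random;
- (iii) $r=r'=2$ if only costs and right-hand sides are random;
- (iv) $r=T$ and $r'=\infty$ if the technology matrices, and possibly all other data, are random.

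For an input $\eta\in L_r$ we set $\mathcal F_1^\eta:=\{\emptyset,\Omega\}$ and $\mathcal F_t^\eta:=\sigma(\eta_1,\dots,\eta_t)$ for $t\ge2$. Thus first-stage decisions are always deterministic. Let $\mathcal X(\eta)$ be the set of all $x\in L_{r'}$ that satisfy the constraints of (1.1) with $\eta$ in place of $\xi$. Objective, optimal value, and level sets are denoted by

$$
F(\eta,x):=\mathbb E\Big[\sum_{t=1}^T\langle b_t(\eta_t),x_t\rangle\Big]\quad(x\in L_{r'}),\qquad
v(\eta):=\inf_{x\in\mathcal X(\eta)}F(\eta,x),
$$

$$
l_\varepsilon(\eta):=\{x\in\mathcal X(\eta):F(\eta,x)\le v(\eta)+\varepsilon\}.
$$

The hypotheses are those of [5], stated on a common open ball $U:=\{\eta\in L_r:\|\eta-\xi\|_r<\delta_0\}$, $\delta_0>0$.

**(A1)** If $\eta\in U$, $2\le t\le T$, and $x_1,\dots,x_{t-1}\in L_{r'}$ satisfy the constraints of the first $t-1$ stages for the input $\eta$, then $h_t(\eta_t)-A_{t,1}(\eta_t)x_{t-1}\in A_{t,0}X_t$.

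**(A2)** There are $\alpha,\beta>0$ such that, for every $\eta\in U$, the value $v(\eta)$ is finite and $\|x\|_{r'}\le\beta$ for all $x\in l_\alpha(\eta)$.

**(A3)** $\xi\in L_r$.

The measurability constraints in (A1) refer to the filtration of $\eta$, which is how the condition is applied in [5]. One may also restrict $U$ to inputs with deterministic first component, without any change in what follows.

The *filtration distance* of $\xi$ and $\tilde\xi\in U$ is

$$
D_{\rm f}(\xi,\tilde\xi):=\sup_{\varepsilon\in(0,\alpha]}\ \inf_{\substack{x\in l_\varepsilon(\xi)\\ \tilde x\in l_\varepsilon(\tilde\xi)}}\ \sum_{t=2}^{T-1}\max\Big\{\|x_t-\mathbb E[x_t|\mathcal F_t^{\tilde\xi}]\|_{r'},\ \|\tilde x_t-\mathbb E[\tilde x_t|\mathcal F_t^{\xi}]\|_{r'}\Big\}.\tag{2.1}
$$

Apart from textbook facts, we use only Hoffman's error bound [6]. It is also the basis of the proof in [5], in the form of [11, Example 9.35]. It states that for a nonempty polyhedron $X$ and a matrix $A$ there is an $\ell>0$ such that

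$$
\operatorname{dist}\big(x,\{x'\in X:Ax'=u\}\big)\le\ell\,|Ax-u|\qquad(x\in X,\ u\in AX).\tag{2.2}
$$

We fix one $\ell$ that works for all pairs $(X_t,A_{t,0})$, $t=2,\dots,T$.

**Theorem 2.1.** *Assume* (A1)–(A3), *with $r$ and $r'$ as in one of the cases* (i)–(iv). *Then there is a constant $L>0$ such that*

$$
|v(\xi)-v(\tilde\xi)|\le L\big(\|\xi-\tilde\xi\|_r+D_{\rm f}(\xi,\tilde\xi)\big)\qquad\text{for all }\tilde\xi\in U.\tag{2.3}
$$

This contains [5, Theorem 2.1], with any positive radius $\delta<\delta_0$. The boundedness of $X_1$ assumed there is not needed.

*Proof.* Put $p:=r'$ in cases (i)–(iii) and $p:=T$ in case (iv), and let $1/p+1/q=1$. We shall find an $L$ such that

$$
v(\eta)\le F(\zeta,x)+L\Big(\|\eta-\zeta\|_r+\sum_{t=2}^{T-1}\|x_t-\mathbb E[x_t|\mathcal F_t^\eta]\|_p\Big)\qquad(\eta,\zeta\in U,\ x\in l_\alpha(\zeta)).\tag{2.4}
$$

This suffices. Indeed, apply (2.4) to $(\tilde\xi,\xi,x)$ and to $(\xi,\tilde\xi,\tilde x)$, where $x\in l_\varepsilon(\xi)$, $\tilde x\in l_\varepsilon(\tilde\xi)$, and $0<\varepsilon\le\alpha$. Since $p\le r'$, taking the infimum over $x$ and $\tilde x$ gives (2.3) up to an additive $\varepsilon$, which is arbitrary.

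*Step 1: Projections.* For $u$ in the polyhedron $A_{t,0}X_t$ and $y\in\mathbb R^{m_t}$, let $\pi_t(u,y)$ be the point of $M_t(u):=\{x\in X_t:A_{t,0}x=u\}$ nearest to $y$. As $\pi_t(u,\cdot)$ is nonexpansive, inserting $\pi_t(u,x)$ and using (2.2) gives

$$
|\pi_t(u,y)-x|\le|y-x|+\ell\,|A_{t,0}x-u|\qquad(x\in X_t).\tag{2.5}
$$

The map $\pi_t$ is continuous. To see this, let $(u^k,y^k)\to(u,y)$ in its domain and put $x:=\pi_t(u,y)$. By (2.2),

$$
|\pi_t(u^k,y^k)-y^k|\le|x-y^k|+\ell\,|u-u^k|\to|x-y|.
$$

So the sequence $\pi_t(u^k,y^k)$ is bounded. Each of its cluster points is a point of $M_t(u)$ nearest to $y$, and hence equals $x$.

*Step 2: Moments.* Define the random variables

$$
\rho(\eta,x):=\sum_{t=2}^T|A_{t,0}x_t+A_{t,1}(\eta_t)x_{t-1}-h_t(\eta_t)|,
$$

$$
a:=1+\ell\max_{2\le t\le T}|A_{t,1}(\eta_t)|,\qquad w:=a^{T-2}\sum_{t=2}^T|b_t(\eta_t)|.
$$

There is a $K>0$ such that, for all $\eta,\zeta\in U$ and $x\in l_\alpha(\zeta)$,

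$$
\|w\|_q\le K,\qquad\|\rho(\eta,x)\|_p\le K\|\eta-\zeta\|_r,\qquad|F(\eta,x)-F(\zeta,x)|\le K\|\eta-\zeta\|_r.\tag{2.6}
$$

These bounds hold because the data are affine, $U$ is bounded in $L_r$, and $\|x\|_{r'}\le\beta$. First, $w$ is constant in (ii). It grows at most like $|\eta|$ in (i) and (iii), where $q=r$, and at most like $|\eta|^{T-1}$ in (iv), where $(T-1)q=r$. Second, $\rho(\zeta,x)=0$. Hence $\rho(\eta,x)$ vanishes in (i) and is at most a fixed multiple of $|\eta-\zeta|$ in the other cases, where $p=r$. The third bound is trivial in (ii) and follows from Hölder's inequality otherwise.

*Step 3: The pathwise estimate.* Fix $\eta,\zeta,x$ as in (2.4). In case (iv), suppose for now that $\eta$ is essentially bounded. Put $y_t:=\mathbb E[x_t|\mathcal F_t^\eta]$ for $2\le t<T$, put $y_T:=x_T$, and let

$$
g:=\sum_{t=2}^{T-1}|x_t-y_t|+\ell\,\rho(\eta,x).
$$

Then $a\in L_\infty$ and $g\in L_{r'}$. In (i)–(iii) this holds because $a$ is constant and $p=r'$, and in (iv) because $\eta$ and $x$ are bounded. Define

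$$
z_1:=x_1,\qquad u_t:=h_t(\eta_t)-A_{t,1}(\eta_t)z_{t-1},\qquad z_t:=\pi_t(u_t,y_t)\qquad(t=2,\dots,T).
$$

Suppose that $z_1,\dots,z_{t-1}$ lie in $L_{r'}$ and satisfy the constraints of the first $t-1$ stages for $\eta$. Then $z_t$ is well defined by (A1), and (2.5) yields

$$
|z_t-x_t|\le|y_t-x_t|+\ell\,|A_{t,0}x_t-u_t|\le g+(a-1)\,|z_{t-1}-x_{t-1}|.
$$

Since $z_1=x_1$ and $a\ge1$, this recursion gives

$$
|z_t-x_t|\le a^{t-2}g.\tag{2.7}
$$

In particular, $z_t\in L_{r'}$. For $t<T$, the continuity of $\pi_t$ makes $z_t$ measurable with respect to $\mathcal F_t^\eta$, so the induction continues up to $t=T$.

Thus $z$ satisfies all constraints for $\eta$, except possibly the measurability of $z_T$. Replacing $z_T$ by $\mathbb E[z_T|\mathcal F_T^\eta]$ removes this exception. The replacement preserves the linear constraints and the value $F(\eta,z)$, because $u_T$ and $b_T(\eta_T)$ are $\mathcal F_T^\eta$-measurable. Hence $v(\eta)\le F(\eta,z)$, and (2.7) implies

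$$
v(\eta)\le F(\eta,x)+\mathbb E[wg]\le F(\eta,x)+\|w\|_q\|g\|_p.
$$

By (2.6), this proves (2.4) with $L:=K+\ell K^2$.

*Step 4: Unbounded inputs in case* (iv). Let $\eta\in U$ be arbitrary and put $\eta_t^k:=\eta_t/(1+|\eta_t|/k)$ for $k\in\mathbb N$. The map $e\mapsto e/(1+|e|/k)$ is a homeomorphism of $\mathbb R^d$ onto an open ball. So $\eta^k$ is bounded and has the same filtration as $\eta$. Moreover, $\eta^k\to\eta$ in $L_r$ by dominated convergence. For large $k$, therefore, $\eta^k\in U$ and (2.4) holds for $\eta^k$. It remains to show that $v(\eta)\le\limsup_k v(\eta^k)$.

Choose $x^k\in l_{\alpha/k}(\eta^k)$. By (2.6), applied with $\zeta=\eta^k$,

$$
\mathbb E[\rho(\eta,x^k)]\to0\qquad\text{and}\qquad F(\eta,x^k)-v(\eta^k)\to0.
$$

By (A2), all $x^k$ belong to the set of $(\mathcal F_t^\eta)$-adapted processes with values in $X_1\times\dots\times X_T$ and $L_\infty$-norm at most $\beta$. This set is convex, closed, and bounded in $L_2$, so it contains the weak limit $\bar x$ of a subsequence. As $\eta\in L_2$, the convex functions $\mathbb E[\rho(\eta,\cdot)]$ and $F(\eta,\cdot)$ are continuous on $L_2$, hence weakly lower semicontinuous. It follows that $\rho(\eta,\bar x)=0$, so $\bar x\in\mathcal X(\eta)$, and that $v(\eta)\le F(\eta,\bar x)\le\limsup_k v(\eta^k)$. ∎

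*Remark* 2.2 (by-products). Under the hypotheses of Theorem 2.1, estimate (2.4) gives (2.3) for any two inputs in $U$, with one and the same $L$. It also shows that in case (iv) the $L_\infty$-norms in (2.1) may be replaced by the smaller $L_T$-norms.

*Remark* 2.3 (other moment conditions). A variant of case (iii) mentioned in [5] has costs in $L_{\hat r}$ and right-hand sides in $L_{r'}$, where $1/\hat r+1/r'=1$. Steps 1–3 apply to it with $p=r'$ and $q=\hat r$, provided that $\|\eta-\zeta\|_r$ is replaced throughout, including in the definition of $U$, by

$$
\sum_{t=1}^T\|b_t(\eta_t)-b_t(\zeta_t)\|_{\hat r}+\sum_{t=2}^T\|h_t(\eta_t)-h_t(\zeta_t)\|_{r'}.
$$

The proof in [5] treats the projected decisions as elements of $L_{r'}$ in all cases. For $r'=\infty$, the estimate [5, (2.8)] does not give this when the perturbed input is unbounded. That proof uses (A2) only at the two inputs being compared, and the next example shows that this is not enough.

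*Example* 2.4. Let $\Omega=(0,1)$ with Lebesgue measure, $T=r=2$, and $r'=\infty$. Consider the program

$$
\min\{-x_1:\ x_1\in[0,1],\ x_2\in\mathbb R,\ x_2-\eta_2x_1=0\}.
$$

Condition (A1) holds for every input, and $D_{\rm f}=0$ because $T=2$. Take $\xi_1=\tilde\xi_1=0$, $\xi_2(\omega)=\omega$, and $\tilde\xi_2(\omega)=\omega+\lambda\log\omega$ with $\lambda>0$. Then $\mathcal X(\xi)$ is bounded in $L_\infty$ and $\mathcal X(\tilde\xi)=\{0\}$. So the bounds in (A2) hold at $\xi$ and at $\tilde\xi$, uniformly in $\lambda$. Nevertheless,

$$
v(\xi)=-1,\qquad v(\tilde\xi)=0,\qquad\|\xi-\tilde\xi\|_2=\sqrt2\,\lambda.
$$

Projecting the solution $(1,\xi_2)$ produces $(1,\tilde\xi_2)$, which is not in $L_\infty$. Theorem 2.1 is not contradicted, since (A2) fails along the truncations of $\tilde\xi$. These are exactly the inputs at which Step 4 invokes it.

## 3. Conclusions.

Under (A1)–(A3), the stability theorem of [5] reduces to the projection inequality (2.5) and its iterate (2.7). These inequalities treat the perturbation of the data and the change of the filtration together, one scenario at a time. The filtration distance measures how far the targets $y_t$ lie from the given decision. It contains no term for $t=T$ because the last decision can be averaged after it has been made feasible. The type of random data matters only for integrability, that is, for the moment bounds (2.6) and, with random technology matrices, for the truncation in Step 4.
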